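# The optimal worst-case complexity of monotone SQP steps in a feasibility tube for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization phase of the penalty-free SQP method of Yamashita and Yabe takes steps that satisfy relaxed linearized constraints, never increase the objective, and keep the constraint violation below a tolerance $\delta$. We determine how many such steps are needed to reach an $\varepsilon$-KKT point. We consider equality constrained problems with bounded derivatives, Lipschitz Hessians, a uniformly full-rank Jacobian, an objective bounded below and a feasible starting point. For small $\varepsilon$ and $\delta$, the answer is $\Theta(\varepsilon^{-3/2}+\varepsilon^{-1}\delta^{-1/2})$. The upper bound is attained, without second-order corrections, by an algorithm that uses second derivatives and a bound on the problem constants. It remains valid if an exact penalty function must decrease instead of the objective. The lower bound holds in three variables, even for methods that know the whole problem in advance.

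## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth. The Jacobian of $g$ is denoted by $A(x)$.

One way to avoid a penalty function is to reduce $f$ inside a tube around the feasible set. Yamashita and Yabe [12] follow this approach, and related methods appear in [1, 9]. Every step $s$ accepted by the Minimization Algorithm of [12] satisfies

$$A(x)s=-\theta g(x)\ \text{ for some }\theta\in[0,1],\qquad \|g(x+s)\|<\delta,\tag{2}$$

$$f(x+s)\le f(x).\tag{3}$$

Condition (2) excludes the usual second-order correction, so (3) exposes these steps to the Maratos effect. The local analysis in [12] escapes this effect by showing that the Minimization Algorithm is eventually skipped. This leaves a global question: *how many steps satisfying (2) and (3) are needed to reach an $\varepsilon$-KKT point?*

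A step of length $\Delta$ may gain only $\varepsilon\Delta$, while constraint curvature changes $f$ by a term of order $\Delta^2$. This suggests steps of length $\varepsilon$, and hence $\varepsilon^{-2}$ steps in all. That is the order proved for a line-search SQP method by Curtis, O'Neill and Robinson [5].

Dimou and O'Neill [7] obtain $O(\varepsilon^{-3/2})$ with a penalty function and second-order corrections. Pei et al. [10] state this order without corrections, under the additional hypothesis that a bound on their regularization parameter is independent of $\varepsilon$. The two-phase methods of [4, 6] stay in a tube and have the bound $O(\varepsilon^{-3/2}\delta^{-1/2})$, under different assumptions and for a different stationarity measure. Without constraints, the optimal order with derivatives up to order $r$ is $\varepsilon^{-(r+1)/r}$ [2, 3].

We show that, under Assumption C of Section 4 and for small tolerances, the answer is

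$$\Theta\big(\varepsilon^{-3/2}+\varepsilon^{-1}\delta^{-1/2}\big).$$

This has three consequences.

- Monotone uncorrected steps can attain the optimal order of second-order methods.
- Higher derivatives cannot improve this order, in contrast with the unconstrained case.
- The choice made in [12], one tolerance for both feasibility and optimality, gives the narrowest tube, up to a constant, that allows the order $\varepsilon^{-3/2}$.

The main device is a back-and-forth motion added to the descent step. It makes the curvature terms of consecutive steps nearly equal, so that the scalar $\theta$ can balance them.

Section 2 fixes notation and Section 3 states the algorithm. Section 4 proves the upper bound and extends it to exact penalty functions. Section 5 proves the lower bound. The constraints $x\ge0$ allowed in [12] are omitted throughout.

## 2 Notations

Norms are Euclidean or induced by Euclidean norms. For a symmetric matrix $C$, we write $C[w]=w^tCw$. The matrix $C_+$ is obtained by replacing the negative eigenvalues of $C$ by zero.

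Let $L(x,y)=f(x)-y^tg(x)$. Where $A$ has full row rank, define

$$A^+=A^t(AA^t)^{-1},\quad \Pi=I-A^+A,\quad y=(A^+)^t\nabla f,\quad p=\Pi\nabla f=\nabla_xL(x,y).$$

Quantities without an argument are evaluated at the current point. We call $x$ an *$\varepsilon$-KKT point* if $\|p\|\le\varepsilon$ and $\|g\|\le\varepsilon$.

We split the objective as

$$f=F+h,\qquad h=y^tg.$$

Thus $F$ is Fletcher's function [8] without its penalty term. We also set

$$B=\Pi\,\nabla_x^2L(x,y)\,\Pi,\qquad K=\Pi\Big(\sum_i y_i\nabla^2g_i\Big)\Pi,\qquad \phi(w)=p^tw+\tfrac12B[w].$$

The *step $(w,\theta)$* leads from $x$ to

$$x^+=x+\Pi w-\theta A^+g.$$

It satisfies the equation in (2). The *step $w$ with target $h^*$* is the step $(w,\theta)$ in which $\theta$ solves

$$(1-\theta)h+\tfrac12K[w]=h^*.\tag{4}$$

## 3 Algorithm

Let $\varepsilon,\delta\in(0,1]$ and a small constant $c>0$ be given. Set

$$\Delta=c\min\{\varepsilon,\delta\}^{1/2},\qquad \gamma=\varepsilon\Delta/100,\qquad a=10^{-6}.$$

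Descent comes from a regularized Newton direction; compare [11]. Let $W=B_++(\gamma/\Delta^2)I$ and $\omega=p^tW^{-1}p$. If $\omega\ge\gamma$, define $d=-(\gamma/\omega)W^{-1}p$. Since $W$ commutes with $\Pi$ and $W[d]\le\gamma$, we have

$$\Pi d=d,\qquad \|d\|\le\Delta,\qquad p^td=-\gamma,\qquad B[d]\le\gamma.\tag{5}$$

Whenever an instruction "compute $d$" meets $\omega<\gamma$, the method switches to Final Algorithm and ends there.

**[Main Algorithm]**

**(Step 0)** Set $x=x_0$.

**(Step 1)** Set $\bar x=x$ and compute

$$\sigma=\max\Big\{0,\ \max_{\|w\|=1}\big(|K[w]|-100B[w]\big)\Big\},\qquad \kappa=\sigma\Delta^2,\qquad \lambda=\max\{0,-\lambda_{\min}(B)\}.\tag{6}$$

**(Step 2)** Perform Segment Algorithm.

**(Step 3)** If $\kappa\ge100\gamma$ and $\lambda\le\sigma/200$, perform Oscillation Algorithm.

**(Step 4)** Go to Step 1. □

One pass through Steps 1–4 is a *cycle*. A bar denotes evaluation at $\bar x$. The maximum in (6) is found from the largest eigenvalues of $\pm K-100B$.

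Segment Algorithm makes $h$ very small and exploits any negative curvature of $B$.

**[Segment Algorithm]**

**(Step 1)** Compute $d$. If $\lambda=0$, set $q=0$. Otherwise choose $q$ with $Bq=-\lambda q$, $\|q\|=\Delta$ and $p^tq\le0$. Set

$$u=d/4+q,\qquad \ell=\lceil10^5(1+\kappa/\gamma)\rceil,\qquad \beta=\gamma/(20\ell).$$

**(Step 2)** Take $\ell$ steps $(u/\ell,\theta)$. In each, use $\theta=1$ if $h\ge-\beta$, and $\theta=\beta/|h|$ otherwise. □

Oscillation Algorithm raises $h$ by about $\kappa/2$ without raising $f$, which forces $F$ down.

**[Oscillation Algorithm]**

**(Step 0)** Let $v$ be a maximizer in (6) at $\bar x$, rescaled so that $\bar K[v]=\zeta\kappa$ with $\zeta\in\{1,-1\}$.

**(Step 1)** Compute $d$, and choose the sign of $v$ so that $p^tv\le0$. Set $\mu=\gamma/(2000\kappa)$ if $\zeta=1$, and $\mu=1$ if $\zeta=-1$. Take the step $(\mu(v+10^{-3}d),1)$.

**(Step 2)** Return if $\zeta=1$ and $h\ge\kappa/2$, or if $\zeta=-1$ and $h\ge-\gamma/100$.

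**(Step 3)** Compute $d$, choose the sign of $v$ so that $p^tv\le0$, and set $\mu=\sqrt{|h|/\kappa}$.

- (i) If $p^tv<-\mu\kappa/50$, take the step $\mu v$ with target $h+|h|/100$.
- (ii) Otherwise fix $w_1=\mu(\Pi v+ad)$ and $w_2=-\mu\Pi v$. For $i=1,2$, take the step $w_i$ with target $h-\phi(w_i)-a\mu\gamma/8$, where $h$ and $\phi$ are evaluated at the start of that step.

**(Step 4)** Go to Step 2. □

**[Final Algorithm]**

**(Step 1)** Let $E$ be the orthogonal projector onto the span of the eigenvectors of $B$ with positive eigenvalues. Keep $E$ fixed.

**(Step 2)** While $\|p\|>\varepsilon$, take the step $(-\Delta^2Ep/\|Ep\|,\,0)$. □

No step is rejected. Each step needs one evaluation of $g$ and of the first and second derivatives of $f$ and $g$.

## 4 Worst-case complexity

Let $M\ge1$ and $\mathcal T=\{x:\|g(x)\|\le1/M\}$.

**Assumption C**

**(C1)** The functions $f$ and $g$ are of class $C^2$. On $\mathcal T$, their first and second derivatives have norm at most $M$, and their second derivatives are $M$-Lipschitz.

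**(C2)** $A(x)A(x)^t\succeq M^{-2}I$ on $\mathcal T$.

**(C3)** $g(x_0)=0$, and $f\ge f(x_0)-M$ on $\mathcal T$.

This assumption is in force throughout the section. It gives $\|y\|\le M^2$. It also makes $y,\Pi,p,B,K$ bounded and Lipschitz along segments in $\mathcal T$.

Constants in $O(\cdot)$ depend only on $M$. We write $o(X)$ for a quantity whose ratio to $X$ tends to zero as $c\to0$, uniformly in everything except $M$. We take $c$ small enough, depending only on $M$. Since $\Delta^2\le c^2\varepsilon$ and $\sigma=O(1)$,

$$\Delta^2=o(\varepsilon),\qquad \Delta^3=o(\gamma),\qquad \kappa\Delta^4=O(\Delta^6)=o(\gamma^2).\tag{7}$$

**Lemma 1** *Let $\|g(x)\|\le17M\Delta^2$, $\|w\|\le2\Delta$ and $\theta\in[0,1]$. Put $e=\Delta^2\|w\|+\Delta^4$. Then the step $(w,\theta)$ satisfies*

$$\|g(x^+)\|\le(1-\theta/2)\|g\|+M\|w\|^2/2,\tag{8}$$

$$h(x^+)=(1-\theta)h+\tfrac12K[w]+O(e),\tag{9}$$

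$$F(x^+)=F+\phi(w)+O(e).\tag{10}$$

*Moreover, if $\|x'-x\|\le3\Delta$ and $Au=0$, then*

$$p(x')^tu=p^tu+u^t\nabla_x^2L(x,y)(x'-x)+O(\Delta^2\|u\|).\tag{11}$$

*Proof.* The ball of radius $3\Delta$ about $x$ lies in $\mathcal T$. For $s=x^+-x$ we have

$$\|g(x^+)\|\le(1-\theta)\|g\|+M\|s\|^2/2,\qquad \|s\|^2\le\|w\|^2+\theta^2M^2\|g\|^2.$$

These give (8), because $M^3\|g\|\le1$.

Let $Q[w]\in\mathbf R^m$ have components $\nabla^2g_i[\Pi w]$. Since $s=\Pi w+O(\Delta^2)$, Taylor's theorem gives

$$g(x^+)=(1-\theta)g+\tfrac12Q[w]+O(e),\tag{12}$$

$$f(x^+)=f+p^tw-\theta h+\tfrac12(B+K)[w]+O(e).$$

Also $(y(x^+)-y)^tg(x^+)=O(\|s\|\Delta^2)=O(e)$. This proves (9) and (10).

Finally,

$$p(x')=\nabla_xL(x',y)-A(x')^t(y(x')-y).$$

Expand the first term at $x$. For the second, use $y(x')-y=O(\Delta)$ and $A(x')u=O(\Delta\|u\|)$. This gives (11). □

We will show that every cycle starts at a point with

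$$\|g\|\le16M\Delta^2,\qquad h\ge-\gamma/100.\tag{13}$$

We call a step *valid* if $\theta\in[0,1]$, the step decreases $f$, and it ends at a point with $\|g\|\le17M\Delta^2$. For small $c$ we have $17M\Delta^2<\min\{\varepsilon,\delta\}$, so valid steps satisfy (2) and (3).

### 4.1 Complexity of Segment Algorithm

**Lemma 2** *Suppose that (13) and $\omega\ge\gamma$ hold at $\bar x$. Then the $\ell$ steps of Segment Algorithm are valid and decrease $F$ by at least $\gamma/5+\lambda\Delta^2/4$ in total. The last point satisfies (13) and $|h|\le\gamma/(40\ell)$.*

*Proof.* By (5) and (6), we have $\bar\Pi u=u$, $\|u\|\le5\Delta/4$, and

$$\bar p^tu\le-\gamma/4,\qquad \bar B[u]\le\gamma/16-\lambda\Delta^2/2,\qquad |\bar K[u]|\le2\kappa+7\gamma.$$

Number the iterates from $x_0=\bar x$. Induction with (8) gives

$$\|g(x_i)\|+\tfrac12\sum_{j<i}\theta_j\|g(x_j)\|\le17M\Delta^2.$$

The normal components of the steps therefore have total length $O(\Delta^2)$. Hence $\|x_i-\bar x\|\le2\Delta$, so $\Pi(x_i)u=u+O(\Delta^2)$ and

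$$x_i-\bar x=(i/\ell)u+O(\Delta^2).$$

By (7), $e=o(\gamma/\ell)$ in each step. Thus (10) and (11) yield

$$F(x_{i+1})-F(x_i)=\frac1\ell\Big(\bar p^tu+\frac{i+1/2}{\ell}\bar B[u]+o(\gamma)\Big)\le-3\beta.$$

These differences sum to $\bar p^tu+\frac12\bar B[u]+o(\gamma)$, which gives the stated decrease.

By (9) and the choice of $\ell$,

$$h(x_{i+1})=(1-\theta_i)h(x_i)+k_i,\qquad |k_i|\le\beta/2.$$

Since $-\theta_ih(x_i)\le\beta$, each step decreases $f=F+h$.

While $h<-\beta$, each step raises $h$ by at least $\gamma/(40\ell)$. By (13), this lasts at most $\lceil0.4\ell\rceil$ steps. Every later step has $\theta=1$ and ends with $|h|\le\beta/2$. Applying (8) to the last step gives (13). □

### 4.2 Complexity of Oscillation Algorithm

**Lemma 3** *Suppose that a cycle starts with (13) and calls Oscillation Algorithm. Then the call takes $O(\kappa/\gamma)$ steps, which are valid and keep $\|g\|\le16M\Delta^2$. Unless it switches to Final Algorithm, it decreases $F$ by at least $\kappa/3$ and ends with (13).*

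*Proof.* Put $P=\sigma I+100\bar B$. From (6) and $\lambda\le\sigma/200$,

$$P\succeq\tfrac\sigma2I,\qquad |\bar K[w]|\le P[w],\qquad |\bar B[w]|\le P[w]/100\qquad\text{for all }w.$$

A maximizer in (6) gives equality in the middle inequality. Hence Step 0 is well defined, $P[v]=\kappa$, and $\|v\|\le\sqrt2\Delta$.

We argue by induction over the first $10^8\kappa/\gamma$ steps of the cycle, and show that the cycle ends before these are exhausted. Their total length is

$$O(\kappa\Delta/\gamma)=O(\sigma\Delta^3/\gamma)=o(\sigma).$$

Therefore $B-\bar B$ and $K-\bar K$ have norm $o(\sigma)$ at all points considered.

*Estimates for one step.* By (5) and $\kappa\ge100\gamma$, every computed direction satisfies

$$P[d]\le\kappa+100\gamma+o(\kappa)\le3\kappa.$$

Polarization gives $|v^t\bar Kd|\le(P[v]P[d])^{1/2}\le\sqrt3\kappa$. For $w=\mu(v+bd)$ with $0\le b\le10^{-3}$, it follows that

$$\|w\|\le2\mu\Delta,\qquad |K[w]-\zeta\mu^2\kappa|\le0.01\mu^2\kappa,\qquad |B[w]|\le0.012\mu^2\kappa.\tag{14}$$

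The same holds with $\Pi v$ in place of $v$. The induction will maintain

$$\gamma/(3000\kappa)\le\mu\le1.\tag{15}$$

By (7), the errors $O(e)$ are then $o(\mu\gamma)$, and hence also $o(\mu^2\kappa)$.

*Step 1.* By (9) and (14), this step ends with

$$0.49\mu^2\kappa\le\zeta h\le0.51\mu^2\kappa.$$

Suppose $\zeta=1$. Before the step, Lemma 2 gives $|h|\le\gamma^2/(4\cdot10^6\kappa)=\mu^2\kappa$, so $h$ rises by at most $1.51\mu^2\kappa$. Since $10^{-3}\mu\gamma=2\mu^2\kappa$, the function $F$ falls by at least $1.9\mu^2\kappa$.

Suppose $\zeta=-1$. Then $h$ falls by at least $0.48\kappa$, and $F$ rises by at most $0.007\kappa$.

In both cases $f$ decreases, and the first value of $\mu$ in Step 3 satisfies (15).

*Step 3.* Call one execution of Step 3 a *round*. Let $h=\zeta\mu^2\kappa$ be the value at its start. By (15), $a\mu\gamma\le0.003|h|$.

In case (i), $\phi(\mu v)\le-0.014|h|$, while $h$ rises by $(0.01+o(1))|h|$. Hence $f$ decreases.

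In case (ii), (9) and (10) show that each step changes $f$ by $-a\mu\gamma/8+o(\mu\gamma)<0$. Let $\phi_1$ and $\phi_2$ be the model values in the two targets. We have

$$|\phi_1|\le(0.02+0.003+0.006)|h|,$$

so the first step changes $h$ by at most $0.03|h|$. This step equals $w_1+O(\Delta^2)$, and it changes $B[w_2]$ and $K[w_2]$ by $O(\mu^2\Delta^3)$. Apply (11) with $u=w_2$ and use $w_1+w_2=a\mu d$. This gives

$$\phi_1+\phi_2=-a\mu\gamma+\tfrac12a^2\mu^2B[d]+o(\mu\gamma).$$

Since $-0.04\kappa\le B[d]\le\gamma$,

$$-0.004|h|\le\phi_1+\phi_2\le-0.9a\mu\gamma,\qquad |\phi_2|\le0.033|h|.$$

The two steps together raise $h$ by $-(\phi_1+\phi_2)-a\mu\gamma/4+o(\mu\gamma)$.

We must check that $\theta$ lies in the range required by Lemma 1. At the start of each step of a round, the bounds already obtained give, with the current value of $h$,

$$0.96\le h^*/h\le1.04,\qquad 0.47\le K[w]/(2h)\le0.53.\tag{16}$$

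Thus (4) has a solution $\theta\in[1/4,1]$. By (8), $\|g(x^+)\|\le\frac78\|g\|+2M\Delta^2$, so the bound $16M\Delta^2$ is preserved. This also applies to Step 1.

*Number of rounds.* In both cases, a round raises $h$ by an amount between $a\mu\gamma/2$ and $0.02|h|$. So $h$ keeps its sign, and $\mu$ moves monotonically by at least $a\gamma/(5\kappa)$ per round.

If $\zeta=1$, then $\mu$ increases. If $\zeta=-1$, then $\mu$ decreases, but Step 2 ensures $\mu^2>\gamma/(100\kappa)$ in every round. In both cases $\mu^2\le0.51$. Thus (15) persists and there are at most $5\kappa/(a\gamma)$ rounds. The whole cycle has fewer than $10^8\kappa/\gamma$ steps, which closes the induction.

On return, (13) holds. The rounds have raised $h$ by at least $0.48\kappa$ without raising $f$, so they have lowered $F$ by at least $0.48\kappa$. Step 1 raised $F$ by at most $0.007\kappa$. □

### 4.3 Complexity of Final Algorithm

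**Lemma 4** *Suppose that Final Algorithm starts at a point $\hat x$ with $\|g\|\le16M\Delta^2$ and $\omega<\gamma$. Then it reaches an $\varepsilon$-KKT point in at most $1/(25\Delta)$ steps, all valid.*

*Proof.* A hat denotes evaluation at $\hat x$. Suppose that $j\le1/\Delta$ steps $(w_i,0)$ have been taken, and put $z_j=\sum_{i<j}w_i$. Then

$$Ez_j=z_j,\qquad \|z_j\|\le\Delta,\qquad x_j-\hat x=z_j+O(\Delta^2).$$

By (8), $\|g(x_j)\|\le17M\Delta^2$.

On the range of $\hat\Pi-E$, the matrix $\hat W$ equals $(\gamma/\Delta^2)I$. Hence $\|(\hat\Pi-E)\hat p\|\le\gamma/\Delta=\varepsilon/100$. Since $(\hat\Pi-E)\hat Bz_j=0$, (11) gives

$$\|(\hat\Pi-E)p(x_j)\|\le\varepsilon/100+o(\varepsilon).$$

Also $\|(I-\hat\Pi)p(x_j)\|=O(\Delta)\|p(x_j)\|$. Therefore $\|p(x_j)\|>\varepsilon$ implies $\|Ep(x_j)\|\ge\varepsilon/2$. The next step is then well defined and changes $f$ by at most $-\varepsilon\Delta^2/2+M\Delta^4/2<0$.

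Using (11) again,

$$-\frac{j\varepsilon\Delta^2}{2}\ge\sum_{i<j}p(x_i)^tw_i=\hat p^tz_j+\tfrac12\hat B[z_j]+O(\Delta^3).$$

Since $\hat B[z_j]\ge\hat W[z_j]-\gamma$, the right side is at least $-\hat\omega/2-\gamma/2-o(\gamma)\ge-2\gamma$. Thus $j\le1/(25\Delta)$. As $1/(25\Delta)+1\le1/\Delta$, the algorithm stops within this number of steps. □

### 4.4 Complexity of Main Algorithm

**Theorem 1** *Suppose that Assumption C holds. There are constants $c,C>0$, depending only on $M$, with the following property. For all $\varepsilon,\delta\in(0,1]$, Main Algorithm reaches an $\varepsilon$-KKT point in at most*

$$C\big(\varepsilon^{-3/2}+\varepsilon^{-1}\delta^{-1/2}\big)$$

*steps, and every step satisfies (2) and (3).*

*Proof.* Condition (13) holds at $x_0$, and by Lemmas 2 and 3 at the start of every cycle. A cycle takes $O(1+\kappa/\gamma)$ steps.

Each completed cycle decreases $F$ by at least $(\gamma+\kappa)/800$. If Oscillation Algorithm is called, this follows from Lemmas 2 and 3. Otherwise $\kappa<100\gamma$ or $\kappa<200\lambda\Delta^2$, and Lemma 2 suffices.

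On $\mathcal T$ we have $F\ge F(x_0)-2M$. Hence the completed cycles take $O(1/\gamma)$ steps in total, and the method must switch to Final Algorithm. The interrupted cycle takes $O(1+\Delta^2/\gamma)$ steps, and Lemma 4 adds $O(1/\Delta)$. The total is $O(1/(\varepsilon\Delta))$. □

The construction also works for the exact penalty function $\Phi=f+\nu\|g\|$.

**Theorem 2** *Suppose that Assumption C holds, and let $\nu\ge3M^2$. For the variant of Main Algorithm described below, Theorem 1 holds with (3) replaced by $\Phi(x+s)\le\Phi(x)$. The constants now depend on $M$ and $\nu$.*

*Proof.* Let $\Gamma(z)=y^tz+\nu\|z\|$. Keep $F$, and redefine $h=\Gamma(g)$ and $K[w]=\Gamma(Q[w])$, so that $\Phi=F+h$. Replace (4) by

$$\Gamma\big((1-\theta)g+\tfrac12Q[w]\big)=h^*,\qquad \theta\in[1/4,1].\tag{17}$$

Now (6) need not be an eigenvalue problem, but it requires no further evaluations. The new $K[w]$ is homogeneous of degree two in $w$, and Lipschitz in $x$ with constant $O(\|w\|^2)$.

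By (12), the left side of (17) equals $h(x^+)+O(e)$. In particular, (9) still holds when $\theta=1$. Since $h\ge0$, Segment Algorithm always uses $\theta=1$, so Lemma 2 carries over. In Lemma 4, the penalty term adds $O(\Delta^4)=o(\varepsilon\Delta^2)$ per step, which preserves descent. In Lemma 3 we have $\zeta=1$, and only (14) and the solvability of (17) need new proofs.

For (14), use the norm $\|z\|_\nu=|\bar y^tz|+\nu\|z\|$. It satisfies $\|z\|_\nu\le2\bar\Gamma(z)$, and $\bar\Gamma$ is $1$-Lipschitz in this norm. Hence $\|\bar Q[w]\|_\nu\le2P[w]$ for all $w$. For the vectors in (14), polarization gives

$$\|\bar Q[w]-\bar Q[\mu v]\|_\nu\le2(2\sqrt3b+3b^2)\mu^2\kappa\le0.007\mu^2\kappa.\tag{18}$$

This proves (14).

For (17), let $\xi=\bar Q[v]/\|\bar Q[v]\|$ and $D(z)=\nu(\|z\|-\xi^tz)$. The function $D$ is nonnegative and sublinear, and $\Gamma-D$ is linear. By (18), each step of Oscillation Algorithm has $D(\frac12Q[w])\le0.008\mu^2\kappa$. Within a round this is at most $0.01h$.

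We maintain the inequality $D(g)\le0.1h$, which holds after Step 1 by (12). By (16), the left side of (17) is at most $0.53h$ at $\theta=1$. At $\theta=1/4$ it is at least

$$0.75(h-D(g))+0.47h-0.01h>1.04h.$$

So (17) has a solution. Finally, (12) gives

$$D(g(x^+))\le(0.075+0.01+o(1))h\le0.1h(x^+).$$

The remainder of the proof is unchanged. □

## 5 Lower bounds

Fix a smooth function $\psi\ge0$ on $\mathbf R$ such that $\psi'=-2$ on $[-1,1]$ and each derivative of $\psi$ is bounded. For $x=(x_1,x_2,t)\in\mathbf R^3$, consider

$$g(x)=\begin{pmatrix}x_1-\cos t\\ x_2-\sin t\end{pmatrix},\qquad f(x)=g_1(x)+\psi(\varepsilon t),\tag{19}$$

with starting point $(1,0,0)$. The feasible set is a helix. Assumption C holds with an absolute constant $M$. The derivatives of each order are bounded independently of $\varepsilon\le1$.

The next theorem also allows $f$ to increase, as it may during the restoration steps of [12].

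**Theorem 3** *Let $0<\varepsilon\le10^{-2}$ and $0<\delta\le10^{-3}$. Suppose that $N$ steps satisfying (2) lead from the starting point of (19) to an $\varepsilon$-KKT point. Let $V$ be the sum of all increases of $f$ along these steps. Then*

$$N\ge c_1\max\Big\{\varepsilon^{-1}\delta^{-1/2},\ \varepsilon^{-3/2}(1+V)^{-1/2}\Big\},$$

*where $c_1>0$ is an absolute constant.*

*Proof.* The null space of $A$ is spanned by $T=(-\sin t,\cos t,1)^t$. For $|t|\le1/\varepsilon$ we have $\nabla f^tT=-2\varepsilon$, so $\|p\|=\sqrt2\varepsilon$. We may therefore cut the sequence at the first index $N$ with $|t_N|>1/\varepsilon$. Assume $t_N>0$; otherwise reflect the intervals used below.

Put $\tau_k=t_{k+1}-t_k$. By (2),

$$g(x_{k+1})=(1-\theta_k)g(x_k)+R_k,\qquad \|R_k\|=|e^{i\tau_k}-1-i\tau_k|.$$

Hence $\|R_k\|<2\delta$. The function $|e^{i\tau}-1-i\tau|$ increases with $|\tau|$, because its square has derivative $2\tau(1-\cos\tau)$. For $|\tau|\le1$ it is at least $\tau^2/3$. Therefore $|\tau_k|\le\sqrt{6\delta}<0.1$, which proves the first bound.

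For the second bound, put $u_k=g_1(x_k)$. Then

$$u_{k+1}=(1-\theta_k)u_k+r_k,\qquad r_k=\tau_k^2\int_0^1(1-z)\cos(t_k+z\tau_k)\,dz.\tag{20}$$

Let $J=\lfloor1/(2\pi\varepsilon)\rfloor-1\ge1/(10\varepsilon)$. For $1\le j\le J$, define

$$I_j^+=[2\pi j-\tfrac12,\ 2\pi j+\tfrac12],\qquad I_j^-=I_j^++\pi.$$

For each interval, take the first iterate to its right and the last earlier iterate to its left. The iterates strictly between them form its *crossing*. They lie in the interval and advance $t$ by at least $0.8$. The crossings occur in the order of the intervals. Within them, $r_k\ge0.43\tau_k^2$ on $I_j^+$ and $r_k\le-0.43\tau_k^2$ on $I_j^-$.

Let $N_j$ be the number of steps from the start of the crossing of $I_j^+$ to the end of the crossing of $I_j^-$. Set $\rho_j=1/(4N_j^2)$. Each of the two crossings contains a step with $\tau\ge0.8/N_j$. So the first contains a step $k$ with $r_k\ge\rho_j$, and the second a step $l$ with $r_l\le-\rho_j$. By (20), one of three cases occurs:

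- If $u_k\le0$, then $u_{k+1}-u_k\ge\rho_j$.
- If $u_l\ge0$, then $u_l-u_{l+1}\ge\rho_j$.
- If $u_k>0>u_l$, then $u_{k+1}-u_l\ge\rho_j$.

At these four iterates, the values of $\psi(\varepsilon t)$ differ by at most $10\varepsilon$. Hence the variation of $f$ over the $N_j$ steps is at least $\rho_j-10\varepsilon$. The total variation of $f$ is $f(x_0)-f(x_N)+2V\le\psi(0)+1+2V$. Summing over $j$ gives

$$\sum_jN_j^{-2}\le C_1(1+V)$$

with an absolute constant $C_1$. By Hölder's inequality,

$$J\le\Big(\sum_jN_j\Big)^{2/3}\Big(\sum_jN_j^{-2}\Big)^{1/3}\le N^{2/3}\big(C_1(1+V)\big)^{1/3}.$$

This proves the second bound. □

Under (3) we have $V=0$, so the order in Theorem 1 is optimal however the steps are computed. The first bound does not use (3), so Theorem 2 is optimal in the same sense when $\delta\le\varepsilon$.

The original step rule does not attain this order, even with exact Hessians.

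**Proposition 1** *Apply the Minimization Algorithm of [12], with the bounds $x\ge0$ deleted, to (19), with $\varepsilon$ and $\delta$ as in Theorem 3. Suppose that its tangential QP is solved globally, and that each model matrix $H$ is $\nabla^2f$, or $\nabla_x^2L$ at the LP multipliers, or positive semidefinite. Then reaching an $\varepsilon$-KKT point takes $\Omega(\varepsilon^{-2})$ accepted steps.*

*Proof.* Consider an accepted step $s$, with third component $\tau$, in a crossing of some $I_j^-$. Let $m(s)=\nabla f^ts+\frac12H[s]$. Step 4 of that algorithm ensures

$$|\tau|\le\Delta_T,\qquad m(s)\le\tfrac12\min\{m(z):Az=0,\ \|z\|_\infty\le\Delta_T\},$$

where $\Delta_T$ is the tangential radius. We claim that $\nabla f^ts\le\tau^2/4$. This is clear if $H\succeq0$.

By duality, the LP multipliers satisfy $\|\nabla f-A^ty\|_1=2\varepsilon$, so $|1-y_1|+|y_2|\le2\varepsilon$. In the remaining cases, therefore, $H=-\alpha e_3e_3^t$ with $0<\alpha\le1$. Testing $z=\pm\Delta_TT$ gives $m(s)\le-\alpha\Delta_T^2/4$, and the claim follows.

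The step thus changes $f$ by at most $\tau^2/4-0.43\tau^2=-0.18\tau^2$. Over all these crossings, $\sum\tau^2$ is bounded by an absolute constant, while $\sum|\tau|\ge0.8J$. The Cauchy–Schwarz inequality completes the proof. □

## 6 Concluding remarks

For regular equality constrained problems, the rules (2) and (3) taken from [12] have worst-case complexity $\Theta(\varepsilon^{-3/2}+\varepsilon^{-1}\delta^{-1/2})$. Monotonicity of $f$ forces the first term and the tube forces the second. When $\delta\le\varepsilon$, monotonicity costs at most a constant factor, so the Maratos effect does not change the optimal order.

The algorithm was designed to establish this order. Its constants are large, it requires a bound $M$, and no practical efficiency is claimed. The upper bound uses the freedom to choose $\theta<1$. We have not proved it for methods restricted to $\theta=1$, or for problems with the bounds $x\ge0$.
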